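# State Evolution with Relative Error for Overparameterized Quadratic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Erba, Troiani, Zdeborová and Krzakala computed the limiting test error of a quadratic network trained with weight decay. Their limit requires $n\asymp d^2$ samples, a target of extensive width and a fixed regularization. We prove that their two equations, written in finite dimension, remain accurate far outside this limit. Our bound is non-asymptotic and controls the *ratio* of the true error to the predicted one. It is effective once the prediction exceeds the cost of learning a single neuron by a polylogarithmic factor, provided that the equations are not degenerate. For noisy power-law targets it covers every polynomial sample size $n\ge d^{1+c}$ away from the interpolation peak, uniformly over all weight decays $\lambda>0$. In this range it proves the non-asymptotic validity of state evolution for quadratic networks conjectured by Defilippis et al. The main tool is a two-sided Gordon inequality for rank-one measurements whose error is small compared with the excess risk.

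## 1 Introduction

Exact formulas for the error of a trained network are usually proved in a proportional limit, where the error tends to a constant. They are often used for other purposes: to read off how fast the error decays, or to see what happens when the regularization vanishes with the dimension. A limit theorem cannot justify this. One needs to compare the true and predicted errors when both are small.

We do so for the two-layer network

$$f(x;W)=\frac1{\sqrt m}\sum_{k=1}^m\frac{(w_k\cdot x)^2-\|w_k\|^2}{d}=\frac{x^\top Sx-\operatorname{Tr}S}{\sqrt d},\qquad S=\frac{W^\top W}{\sqrt{md}},$$

with $m\ge d$ hidden units. The inputs $x_1,\dots,x_n$ are independent $\mathcal N(0,\mathbb I_d)$ vectors. The labels are $y_\mu=f^*(x_\mu)+\sqrt\Delta\,\xi_\mu$, where $f^*$ is a network of the same form with matrix $S^*\succeq0$ and the $\xi_\mu$ are independent standard Gaussians. We study the global minima $\hat W$ of

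$$\mathcal L(W)=\sum_{\mu=1}^n\big(y_\mu-f(x_\mu;W)\big)^2+\lambda\|W\|_F^2. \tag{1}$$

Erba et al. [1, Theorem 1] describe $\hat W$ by two scalar state evolution equations. They let $d\to\infty$ with $n/d^2$, $m/d$ and $\lambda$ fixed, and assume that $S^*$ has a limiting spectral density. Defilippis et al. [2] apply the same equations at arbitrary $n,d,\lambda$ to obtain scaling laws for power-law targets. They state that this step is heuristic, and they pose non-asymptotic multiplicative bounds as an open problem [2, Section 2.4].

**Our contributions.** Theorem 1 gives such a bound. It improves the theorem of [1] in three directions.

1. *Sample size and target.* It assumes no scaling between $n$ and $d^2$ and no limiting spectrum. It applies with as few as $d\operatorname{polylog}d$ samples.
2. *Regularization.* Its constants do not depend on $\lambda$, which may vanish at any speed. The network may therefore fit noisy labels to any precision.
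3. *Accuracy.* The error is relative. The theorem identifies the leading constant of the test error even when that error is polynomially small.

Corollary 1 checks the hypotheses for noisy targets, including those of [2]. Corollary 2 recovers the theorem of [1], with a polynomial rate. The proof does not use [1].

**Further related work.** Results on **universality for rank-one measurements** in the regime $n\asymp d^2$ were obtained in [6, 7] and are the basis of [1]. The ellipsoid fitting conjecture has since been proved in that regime [3, 4, 5], and Koehler and Sohn [4] also find the limiting least-squares value. We borrow two devices from Misiakiewicz and Wen [3]. One is to condition on the low-rank part of a candidate matrix. The other is to remove the few large coordinates of a dual vector and handle those samples directly. Their comparison step uses Lindeberg and free-energy arguments at the scale $n\asymp d^2$. We need a different comparison and a different correction of the removed samples, because here the number of unknowns may far exceed $n$ and the excess risk may be far below the noise.

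Bounds with **relative error** are known for ridge and kernel ridge regression [9, 10]. For designs with jointly Gaussian entries, **Gordon's inequality** [11, 12] gives non-asymptotic descriptions of the Lasso [13, 14] and exact vanishing risks for constrained least squares [15]. We follow [13, 14] in locating the minimizer by excluding a bad set, and [14] in obtaining the fixed point from a convex problem in $L^2$. Comparison inequalities for non-Gaussian functionals by Gaussian integration by parts go back to Nourdin, Peccati and Viens [16]. Scaling laws in the **width** are studied in [8].

## 2 Setting and notations

Let $n\ge3$, $m\ge d$, $\lambda>0$ and $\Delta\ge0$. The target $S^*\succeq0$ is deterministic, with eigenvalues $s_i$; for a random target, condition on it. Put

$$\alpha=n/d^2,\qquad\tilde\lambda=\lambda\sqrt{m/d},\qquad Q^*=\|S^*\|_F^2/d,$$

and assume $\Delta+Q^*>0$. The test error is

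$$e_{\rm test}(W)=\tfrac12\mathbb E_x\big(f(x;W)-f^*(x)\big)^2=\|S-S^*\|_F^2/d.$$

Let $G$ be a GOE matrix with off-diagonal variance $1/d$, and write $(\cdot)_+$ for the positive part of a symmetric matrix. Define

$$S_{\delta,b}=(S^*+\delta G-b\mathbb I)_+,\qquad J(\delta,b)=\tfrac1d\mathbb E\|S_{\delta,b}\|_F^2,\qquad\operatorname{mse}(\delta,b)=\tfrac1d\mathbb E\|S_{\delta,b}-S^*\|_F^2.$$

This $J$ is the function of [1], with the free convolution replaced by the mean spectrum of $S^*+\delta G$. The state evolution equations are

$$4\alpha\delta-\frac\delta\epsilon=\partial_1J(\delta,\tilde\lambda\epsilon),\qquad Q^*+\frac\Delta2+2\alpha\delta^2-\frac{\delta^2}\epsilon=(1-\tilde\lambda\epsilon\,\partial_2)J(\delta,\tilde\lambda\epsilon). \tag{2}$$

They have a unique solution $(\delta,\epsilon)\in(0,\infty)^2$ (Appendix A.1). The predicted test error, loss and weight matrix are

$$\mathcal R=2\alpha\delta^2-\frac\Delta2,\qquad\mathcal L_0=d^2\Big(\frac{\delta^2}{4\epsilon^2}-\frac{\tilde\lambda}2\partial_2J(\delta,\tilde\lambda\epsilon)\Big),\qquad S_0=S_{\delta,\tilde\lambda\epsilon}.$$

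Two numbers computed from this solution govern the accuracy. The first is

$$K=\frac nd\cdot\frac{\mathcal R}{\mathcal R+\Delta/2}.$$

Estimating one neuron at noise level $\mathcal R+\Delta/2$ costs about $(\mathcal R+\Delta/2)\,d/n$, so $K$ is the predicted error counted in neurons. The second is the stability $\chi=\min\{1,\max(\chi_1,\chi_2,\chi_3)\}$, where

$$\chi_1=\sqrt{\frac{\Delta}{\Delta+2\mathcal R}},\qquad\chi_2=\frac{\min(1,\sqrt\alpha)}{4\alpha\epsilon},\qquad\chi_3=\inf_{t\in[1/2,2]\setminus\{1\}}\frac{|t-\mathsf T(t)|}{|t-1|},$$

and $\mathsf T(t)=\big[(\Delta/2+\operatorname{mse}(t\delta,t\tilde\lambda\epsilon))/(2\alpha\delta^2)\big]^{1/2}$. It is enough that one of the three is not small. In particular, $\chi$ is of order one whenever $\mathcal R=O(\Delta)$.

## 3 Main theorem

**Theorem 1 (State evolution with relative error).** *There is an absolute constant $C$ with the following property. In the setting of Section 2, suppose that*

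$$\zeta:=\frac{C(\log n)^C}{\chi\,K^{1/24}}\le1.$$

*Let $\varphi$ be any function of a symmetric matrix that is 1-Lipschitz for the norm $d^{-1/2}\|\cdot\|_F$. With probability at least $1-n^{-10}$, every global minimum $\hat W$ of (1), with matrix $\hat S$, satisfies*

$$\Big|\frac{e_{\rm test}(\hat W)}{\mathcal R}-1\Big|\le\zeta,\qquad\big|\varphi(\hat S)-\mathbb E\varphi(S_0)\big|\le\zeta\sqrt{\mathcal R}. \tag{3}$$

*If moreover $\max\{1/(4\alpha\epsilon),\,\tilde\lambda\epsilon/\delta\}\ge\zeta$, then on the same event $|\mathcal L(\hat W)/\mathcal L_0-1|\le\zeta$.*

*Sketch of the proof.* The full proof is in Appendix A. We write (1) as a min-max problem over an error matrix $h$ and a dual vector $u$. We then interpolate between $\sum_\mu u_\mu(x_\mu^\top hx_\mu-\operatorname{Tr}h)$ and Gordon's decoupled process. The derivative is the sum of a term with a definite sign and three error terms. Integrating by parts *backwards* removes the Hessian from each error term, so no strong convexity and no entropy bound is needed.

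A second integration by parts uses the symmetry of the label noise. It brings the error below the excess risk. Large eigenvalues of $h$ are removed by conditioning. Large coordinates of $u$ are neutralized by a congruence of the predicted matrix, which preserves positivity and has only a second-order cost. This last step gives the uniformity in $\lambda$. $\square$

**Spectrum of the weights.** Take $\varphi(S)^2=d^{-1}\sum_i(\lambda_i(S)-\mathbb E\lambda_i(S_0))^2$, with ordered eigenvalues. The Gaussian Poincaré inequality gives $\operatorname{Var}\lambda_i(S_0)\le2\delta^2/d=\mathcal R/K$. Hence (3) implies

$$\frac1d\sum_{i=1}^d\big(\lambda_i(\hat S)-\mathbb E\lambda_i(S_0)\big)^2\le4\zeta^2\mathcal R. \tag{4}$$

The $\lambda_i(\hat S)$ are the squared singular values of $\hat W/(md)^{1/4}$. Other choices of $\varphi$ give the overlaps with the target.

**Some lower bound on $\mathcal R$ is necessary.** If $S^*=0$ and $\lambda$ is very large, then $\hat W=0$ with high probability. The test error is then zero, although $\mathcal R>0$.

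## 4 Main results and consequences of Theorem 1

The two corollaries below are proved in Appendix B. Their constants depend only on a fixed $c\in(0,1)$.

**Learning curves at every weight decay.** With label noise, the hypothesis of Theorem 1 can be checked without solving (2).

**Corollary 1.** *Let $c\le\Delta\le1/c$, $Q^*\le1/c$, $|4\alpha-1|\ge c$ and $d\ge d_0(c)$. Then for every $\lambda>0$,*

$$\zeta\le C_c(\log n)^C\Big(\sum_{i=1}^d\min(\alpha s_i^2,1)\Big)^{-1/24}.$$

The sum is a soft count of the target directions that are visible from $n$ samples. For example, a target with $k$ equal nonzero eigenvalues and $Q^*=1$ gives $\min(k,n/d)$.

**Scaling laws.** For the targets of [2], $s_i=\sqrt d\,i^{-\gamma}$ with $\gamma>1/2$. The sum is then at least of order $\min\{d,(n/d)^{1/(2\gamma)}\}$. So for fixed $\Delta>0$, for $d^{1+c}\le n\le d^{1/c}$ with $|4\alpha-1|\ge c$, and for *any* sequence $\lambda_d>0$,

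$$e_{\rm test}(\hat W)=\big(1+O(d^{-c'})\big)\mathcal R$$

with probability at least $1-n^{-10}$, where $c'>0$ depends on $c$ and $\gamma$. This is the assumption from which [2] derives its phase diagram. The range includes the under-regularized, over-regularized and large-sample phases, and the crossovers in $\lambda$ between them.

**The proportional regime.**

**Corollary 2.** *Let $\alpha,\tilde\lambda\in[c,1/c]$, $0\le\Delta\le1/c$ and $Q^*\le1/c$. Suppose that at least $cd$ of the $s_i$ exceed $c$. Then $(\delta,\epsilon)$ lies in a compact subset of $(0,\infty)^2$ depending only on $c$, and $\zeta\le C_c(\log n)^Cd^{-1/24}$.*

If the spectral law of $S^*$ converges, together with its second moment, to a law other than the point mass at zero, this gives the three conclusions of [1, Theorem 1].

## 5 Discussion and limitations

The equations of [1] are accurate whenever they are stable and the error is spread over many neurons. Proportional asymptotics is one way for this to happen, but it is not needed.

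Several cases remain open. The theorem says nothing when $K$ is bounded, which includes $n=O(d)$ and targets of bounded rank with tuned weight decay. The bound weakens when $\chi$ is small, as can happen at the interpolation peak. For $\Delta=0$ we bound $\chi$ from below only in the proportional regime; elsewhere it must be evaluated from (2). We do not redo the asymptotic expansions of (2) carried out in [2]. The exponent $1/24$ is not optimized, and we keep the assumptions of Gaussian inputs and $m\ge d$.

# Appendix

## A Proof of Theorem 1

The proof has four parts.

1. Sections A.1 and A.2 normalize the problem and study the denoising problem behind (2).
2. Sections A.3 to A.5 compare the two problems.
3. Section A.6 constructs a matrix with small loss.
4. Section A.7 locates the minimizers.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. The letters $C,c$ denote absolute constants. We use standard concentration and net bounds from [17].

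### A.1 Mapping to a matrix model

Let $X_\mu=(x_\mu x_\mu^\top-\mathbb I)/\sqrt2$ and $(Ah)_\mu=\langle X_\mu,h\rangle$. Let $Z=\sqrt{d/2}\,G$. This is a standard Gaussian vector in the space of symmetric matrices, and we take it independent of the data. Given $(\delta,\epsilon)$, set

$$\tau^2=2\alpha\delta^2,\quad a=\frac1{4\alpha\epsilon},\quad\theta=\frac{\tilde\lambda\epsilon}{\tau\sqrt d},\quad\sigma^2=\frac\Delta{2\tau^2},\quad\rho^2=1-\sigma^2=\frac{\mathcal R}{\tau^2},\quad\omega=\frac dn.$$

Put $B^*=S^*/(\tau\sqrt d)$ and $h=(S-S^*)/(\tau\sqrt d)$. Since $m\ge d$, the variable $h$ ranges over $\mathcal K=\{h:B^*+h\succeq0\}$. With $r(h)=(\sigma\xi-Ah)/\sqrt n$,

$$e_{\rm test}=\tau^2\|h\|^2,\qquad\mathcal L=4na\tau^2\Big(\frac{\|r(h)\|^2}{2a}+\theta\operatorname{Tr}(B^*+h)\Big). \tag{5}$$

In these units the prediction is described by

$$Y=Z/\sqrt n-\theta\mathbb I,\qquad B_0=(B^*+Y)_+,\qquad h_0=B_0-B^*,\qquad M=h_0-Y.$$

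Thus $h_0$ minimizes $\frac12\|h\|^2-\langle Y,h\rangle$ on $\mathcal K$. Moreover $M\succeq0$, $MB_0=0$ and $\|M\|_{\rm op}\le\|Y\|_{\rm op}$.

We have $\partial_1J=\frac2d\mathbb E\langle G,S_{\delta,b}\rangle$ and $\partial_2J=-\frac2d\mathbb E\operatorname{Tr}S_{\delta,b}$. The identity $\|S_{\delta,b}\|^2=\langle S_{\delta,b},S^*+\delta G-b\mathbb I\rangle$ gives $\operatorname{mse}=Q^*-J+\delta\partial_1J+b\partial_2J$. So (2) is equivalent to

$$\mathbb E\langle Z,h_0\rangle/\sqrt n=1-a,\qquad\mathbb E\|h_0\|^2=\rho^2. \tag{6}$$

Also $K=\rho^2/\omega$, $\chi_1=\sigma$, $\chi_2=a\min(1,\sqrt\alpha)$, and $\mathcal L_0=4na\tau^2(a/2+\theta\,\mathbb E\operatorname{Tr}B_0)$.

**Existence and uniqueness.** Consider square-integrable $\mathsf h=\mathsf h(Z)$ with $S^*/\sqrt d+\mathsf h\succeq0$. Put $\mathsf t=(\Delta/2+\mathbb E\|\mathsf h\|^2)^{1/2}$ and $\beta=\mathsf t-\mathbb E\langle Z,\mathsf h\rangle/\sqrt n$. We minimize the continuous convex functional

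$$\tfrac12\beta_+^2+\frac{\tilde\lambda}{4\alpha\sqrt d}\,\mathbb E\operatorname{Tr}\mathsf h.$$

On a sublevel set, $\beta_+$ and $\mathbb E\|\mathsf h\|$ are bounded. Truncating $Z$ gives $\mathbb E\langle Z,\mathsf h\rangle/\sqrt n\le L\,\mathbb E\|\mathsf h\|+\mathsf t/2$ for some $L$. So $\mathsf t$ is bounded too, and a minimizer exists.

Suppose $\beta\le0$ at a minimizer. The first term then has no first-order variation, so $\mathsf h$ minimizes the trace and equals $-S^*/\sqrt d$. There $\beta=(\Delta/2+Q^*)^{1/2}>0$, a contradiction. For $\beta>0$ the optimality condition says that $\mathsf h=\tau h_0$ with $\tau=\mathsf t$ and $a=\beta/\mathsf t$. This is (6), so solutions of (6) correspond to minimizers.

On a segment between two minimizers, $\beta$ must be constant and $\mathsf t$ affine. The two vectors $(\sqrt{\Delta/2},\mathsf h)$ are therefore positively proportional. Since $\beta$ is homogeneous of degree one in this vector, they are equal.

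### A.2 The denoising problem

Define

$$V(h)=\theta\operatorname{Tr}(h-\mathbb Eh_0),\qquad t(h)=\sqrt{\sigma^2+\|h\|^2},\qquad p(h)=t(h)-\langle Z,h\rangle/\sqrt n,$$

$$\mathcal C=\{h\in\mathcal K:\|h\|\le4\rho,\ V(h)\le2\}.$$

Let $b_i$ be the eigenvalues of $B^*$, and let $\vartheta=\theta+\sqrt\omega$. Let $B^*_>$ be the spectral part of $B^*$ above $3\vartheta$, and put $h_c=B^*_>-B^*$.

**Lemma 1.**

(a) *$\sum_i\min(b_i,\vartheta)^2\le C\rho^2$. Hence $\|h_c\|\le C\rho$ and $\operatorname{rk}B^*_>\le C\rho^2/\vartheta^2$.*

(b) *$\frac1{2n}\mathbb E(\operatorname{rk}B_0)^2\le1-a\le\omega\,\mathbb E\operatorname{rk}B_0$, and $\theta^2\operatorname{rk}B_0\le C\rho^2+4\omega\|Z\|_{\rm op}^2$.*

(c) *If $\theta\le\sqrt\omega/10$, then $d^2\le Cn$.*

(d) *Every $h\in\mathcal C$ satisfies $\|h-h_c\|_*\le C\min(1/\theta,\sqrt d)\le C'/\sqrt\omega$.*

*Proof.* (a) The relation $MB_0=0$ reads $YB^*=h_0B^*+Mh_0$. Multiply on the right by $(B^*+\vartheta)^{-1}$ and set $P=B^*(B^*+\vartheta)^{-1}$. This gives $\|YP\|\le\|h_0\|(1+\|Y\|_{\rm op}/\vartheta)$, so $\mathbb E\|YP\|\le C\rho$ by Cauchy–Schwarz. On the other hand $\mathbb E\|YP\|^2=(\theta^2+\frac{d+1}{2n})\|P\|^2$. The $L^1$ and $L^2$ norms of a Gaussian vector are comparable, so $\vartheta\|P\|\le C\rho$.

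(b) By (6) and Gaussian integration by parts, $n(1-a)$ is the mean divergence of $(\cdot)_+$ at $B^*+Y$. This divergence is the sum, over pairs of eigenvalues $i\le j$, of the divided differences of $x\mapsto x_+$. Each term lies in $[0,1]$. It equals 1 if both eigenvalues are positive and 0 if both are negative. This proves the first claim.

If $\theta\ge2\|Z\|_{\rm op}/\sqrt n$, then $\operatorname{rk}B_0\le\#\{i:b_i>\theta/2\}$ and (a) applies. Otherwise use $\operatorname{rk}B_0\le d$.

(c) Here $\operatorname{rk}B_0$ is at least the number of eigenvalues of $Z$ above $\sqrt d/10$. That number has mean at least $cd$. Apply (b).

(d) Compare $h_0$ with $h_c\in\mathcal K$ in the problem defining $h_0$, and take expectations. This gives $\theta\operatorname{Tr}(\mathbb Eh_0-h_c)\le1+\|h_c\|^2/2$. So $\operatorname{Tr}(h-h_c)\le C/\theta$ on $\mathcal C$. The matrix $h-h_c=(B^*+h)-B^*_>$ has at most $\operatorname{rk}B^*_>$ negative eigenvalues. Therefore

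$$\|h-h_c\|_*\le\operatorname{Tr}(h-h_c)+2\sqrt{\operatorname{rk}B^*_>}\,\|h-h_c\|\le C/\theta.$$

The bound $C\sqrt d$ is trivial, and the last inequality follows from (c). $\square$

**Conventions.** For the rest of Appendix A assume $\zeta\le1$, and put $\eta=K^{-1/6}$. Then $d\le n$ and

$$n^{-1/2}\le\sqrt\omega=\eta^3\rho. \tag{7}$$

We write $x\lesssim y$ for $x\le C(\log n)^Cy$, and use $\tilde O$ in the same sense. "W.h.p." means with probability at least $1-Cn^{-100}$, and bounds on random quantities are meant w.h.p. The constant in Theorem 1 is chosen last. We may therefore assume that $n$ is large, and that $\eta^{1/4}/\chi$ times any logarithmic factor below is small.

The function $\|h_0\|$ is $n^{-1/2}$-Lipschitz in $Z$. The gradient of $V(h_0)$ has squared norm $\theta^2\operatorname{rk}B_0/n$. The minimum value $\frac12\|h_0\|^2-\langle Y,h_0\rangle$ has gradient $-h_0/\sqrt n$. Apply the Gaussian inequality $\|f-\mathbb Ef\|_{L^\ell}\le C\sqrt\ell\,\|\nabla f\|_{L^\ell}$ [18] with $\ell\asymp\log n$ to these three functions. With Lemma 1(b) and (6), we get

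$$\big|\|h_0\|-\rho\big|\lesssim n^{-1/2},\qquad|t(h_0)-1|+|V(h_0)|+|p(h_0)-a|\lesssim\eta^3\rho^2. \tag{8}$$

In particular $h_0\in\mathcal C$ w.h.p.

**Lemma 2 (Stability).** *Let $\eta^{1/4}\rho\le\nu\lesssim\eta^{1/4}\rho$. W.h.p., $p+V\ge a-\tilde O(\eta^3\rho^2)$ on $\mathcal C$, and every $h\in\mathcal C$ with $p(h)+V(h)\le a+\nu^2$ and $|V(h)|\le\nu$ satisfies $\|h-h_0\|\lesssim\nu/\chi$.*

*Proof.* Write $t=t(h)$, $t_0=t(h_0)$ and $\mathcal D=\|h-h_0\|^2-(t-t_0)^2\ge0$. Use $t=\frac12(1+t^2)-\frac12(t-1)^2$ and expand $\frac12\|h\|^2-\langle Y,h\rangle$ at $h_0$. By (8),

$$p(h)+V(h)=a+\tfrac12\mathcal D+\langle M,B^*+h\rangle+\tilde O(\eta^3\rho^2).$$

The two middle terms are nonnegative, which proves the first claim. Under the hypotheses of the second, both are at most $2\nu^2$. It remains to show $|t-t_0|\lesssim\nu/\chi$. Direct expansion gives

$$\sigma^2(t-t_0)^2+\|t_0h-th_0\|^2=tt_0\mathcal D\le C\nu^2. \tag{9}$$

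This yields $\chi_1|t-t_0|\le C\nu$.

Next, $|t_0p(h)-tp(h_0)|=|\langle Z,t_0h-th_0\rangle|/\sqrt n\lesssim\nu/\sqrt\alpha$. Both $p(h)$ and $p(h_0)$ are within $2\nu$ of $a$. Hence $\chi_2|t-t_0|\lesssim\nu$.

Finally, suppose $t\in[1/2,2]$, and let $h^{(t)}$ be the projection of $tY=t(h_0-M)$ on $\mathcal K$. The projection inequality gives

$$\|h-h^{(t)}\|^2\le\langle h-tY,h-h^{(t)}\rangle\le\|h-th_0\|\,\|h-h^{(t)}\|+t\langle M,B^*+h\rangle.$$

So $\|h-h^{(t)}\|\le C\nu$ by (9). For fixed $s\in[1/2,2]$, Gaussian concentration gives $t(h^{(s)})=\mathsf T(s)+\tilde O(n^{-1/2})$. A grid makes this uniform in $s$, because adding two projection inequalities gives $\|h^{(s)}-h^{(s')}\|\le|s-s'|\,\|h^{(s)}\|/s$. Thus $\chi_3|t-1|\le|t-\mathsf T(t)|\lesssim\nu$.

The admissible $h$ form a convex set containing $h_0$. When $\chi_3\ge\chi$, the last bound excludes $t=1/2$ and $t=2$, so it holds on the whole set. $\square$

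### A.3 Uniform bounds on the data

For fixed $v\in\mathbb R^n$ and $B\in\mathbb R^{d\times d}$, the Hanson–Wright inequality gives

$$|\langle v,AB\rangle|\le C\big(\sqrt s\,\|v\|\|B\|+s\|v\|_\infty\|B\|_{\rm op}\big)\quad\text{with probability at least }1-2e^{-s}. \tag{10}$$

With a net of the sphere, it follows that for fixed $v$

$$\Big\|\sum_\mu v_\mu X_\mu\Big\|_{\rm op}\lesssim\sqrt d\,\|v\|+d\|v\|_\infty. \tag{11}$$

**Lemma 3.** *W.h.p., simultaneously for all $v$ and $B$,*

$$\sum_\mu|v_\mu|\,|\langle X_\mu,B\rangle|\lesssim\|v\|_1\|B\|+\big(\sqrt d\,\|v\|+d\|v\|_\infty\big)\|B\|_*, \tag{12}$$

$$\Big\|\sum_\mu|v_\mu|\,x_\mu x_\mu^\top\Big\|_{\rm op}\lesssim\|v\|_1+d\|v\|_\infty. \tag{13}$$

*Proof.* Let $v\in\{0,\pm1\}^n$ have $j$ nonzero entries, and let $P$ be a projector of rank $k$. Use (10) with $s=C(j+kd)\log n$, and take a union bound over $v$ and over an $n^{-3}$-net of projectors. This gives $|\langle v,AP\rangle|\lesssim j\sqrt k+k\sqrt{jd}+kd$ for all such $v,P$.

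For (12) we may take $B$ symmetric. Write $|v|$ as an integral of indicators of level sets, and the positive and negative parts of $B$ as integrals of spectral projectors. Then use $\int_0^\infty\#\{\mu:|v_\mu|>s\}^{1/2}ds\le C\sqrt{\log n}\,\|v\|$ and its analogue for eigenvalues. For (13), take $B$ to be a rank-one projector. $\square$

Let $\mathcal G$ be the set of input arrays that satisfy (13). It is convex. It is preserved by setting some inputs to zero and by applying one orthogonal projection to all inputs.

Put $u^0=\xi/\|\xi\|$, $\hat\sigma=\sigma\|\xi\|/\sqrt n$ and $\hat a=a+\hat\sigma-\sigma$. W.h.p.,

$$\|u^0\|_\infty\lesssim n^{-1/2},\qquad\Big|\sum_\mu(u^0_\mu)^3\Big|\lesssim n^{-1},\qquad|\hat\sigma-\sigma|\lesssim\sigma n^{-1/2}. \tag{14}$$

From now on we fix such a $\xi$.

### A.4 A Gordon inequality for rank-one measurements

For $\rho\le q\le C$ let

$$U_q=\{u\in\mathbb R^n:\|u\|=1,\ \|u-u^0\|\le q,\ \|u\|_\infty\le2\eta q/\sqrt d\}.$$

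By (7) and (14), $u^0\in U_q$.

**Lemma 4.** *Let $n^{-5}\le\varrho\le5\rho$, and let $\bar h$ be symmetric with $\|\bar h\|\le C\rho$. Let $T$ be a nonempty set of symmetric matrices satisfying*

$$\varrho-n^{-5}\le\|h\|\le\varrho,\qquad\|h\|_{\rm op}\le\eta\rho,\qquad\|h-\bar h\|_*\le C/\sqrt\omega.$$

*Let $\emptyset\ne U\subset U_q$, and let $\psi(h,u)=\psi_1(h)+\psi_2(u)$ be bounded. All of these are deterministic. With an independent $g\sim\mathcal N(0,\mathbb I_n)$, put*

$$\mathsf P=-\frac{\langle u,Ah\rangle}{\sqrt n}+\psi,\qquad\mathsf Q=\frac{\varrho\langle g,u\rangle-\langle Z,h\rangle}{\sqrt n}+\psi.$$

*Then*

$$\mathbb E\inf_T\sup_U\mathsf P\ge\mathbb E\inf_T\sup_U\mathsf Q-\tilde O(\eta q^2),\qquad\mathbb E\sup_U\inf_T\mathsf P\le\mathbb E\sup_U\inf_T\mathsf Q+\tilde O(\eta q^2).$$

*Proof.* By approximation we may take $T$ and $U$ finite. Change $h$ to $-h$ and multiply by $\sqrt n$, so that the allowed error is $\tilde O(\sqrt n\,\eta q^2)$. Write $w=u-u^0$, let $\tilde g$ be an independent copy of $g$, and set

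$$\mathsf H_s(h,u)=\sqrt s\,\langle u,Ah\rangle+\sqrt{1-s}\,\big(\langle Z,h\rangle+\varrho\langle g,u\rangle\big)+\eta\sqrt n\sum_\mu\tilde g_\mu w_\mu^2+\sqrt n\,\psi.$$

The $\tilde g$ term is at most $\eta\sqrt n\,q^2\|\tilde g\|_\infty$ in modulus, which is within the allowed error. We smooth the two problems by

$$\Psi(\mathsf H)=-\frac1\beta\log\sum_h\Big(\sum_ue^{\beta\mathsf H(h,u)}\Big)^{-1}\quad\text{and}\quad\Psi(\mathsf H)=\frac1\beta\log\sum_u\Big(\sum_he^{-\beta\mathsf H(h,u)}\Big)^{-1},$$

respectively. No estimate will depend on $\beta$, which we send to infinity at the end.

Index the pairs by $i=(h,u)$ and $i'=(h',u')$. The gradient $(\Psi_i)$ is a probability vector. The Hessian $(\Psi_{ii'})$ is symmetric and has zero row sums. When $h\ne h'$ and $u\ne u'$, it equals $\beta\Psi_i\Psi_{i'}$ in the first case and $-\beta\Psi_i\Psi_{i'}$ in the second. With derivatives evaluated at $\mathsf H_s$, write

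$$\langle\!\langle f\rangle\!\rangle=\mathbb E\sum_i\Psi_if(i),\qquad[f]=\mathbb E\sum_{i,i'}\Psi_{ii'}f(i,i').$$

The bracket $[\cdot]$ is invariant under exchanging $i$ and $i'$. It vanishes on functions of only one of them.

*Step 1: the derivative.* For a standard Gaussian $x$ and any matrix $B$,

$$\mathbb E\big[(x^\top Bx-\operatorname{Tr}B)f(x)\big]=\mathbb E\langle Bx,\nabla f(x)\rangle. \tag{15}$$

Together with integration by parts in $Z$ and $g$, this gives

$$2\frac d{ds}\mathbb E\Psi(\mathsf H_s)=\Big[\sum_\mu u_\mu u'_\mu\langle hx_\mu,h'x_\mu\rangle-\langle h,h'\rangle-\varrho^2\langle u,u'\rangle\Big].$$

For scalars $u,u'$ and vectors $z,z'$,

$$uu'\langle z,z'\rangle=\tfrac12(u^2+u'^2)\langle z,z'\rangle-\tfrac14(u-u')^2(\|z\|^2+\|z'\|^2)+\tfrac14(u-u')^2\|z-z'\|^2.$$

Apply this for each $\mu$, and use $\|u\|=1$ and $u-u'=w-w'$. With $\phi_\mu(h)=\|hx_\mu\|^2-\varrho^2$ we obtain

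$$2\frac d{ds}\mathbb E\Psi(\mathsf H_s)=\frac14\Big[\sum_\mu(u_\mu-u'_\mu)^2\|(h-h')x_\mu\|^2\Big]+E_1+E_2+E_3,$$

$$E_1=\sqrt2\Big[\sum_\mu u_\mu^2\langle X_\mu,hh'\rangle\Big],\qquad E_2=\Big[\sum_\mu\phi_\mu(h)w_\mu w'_\mu\Big],\qquad E_3=-\frac12\Big[\sum_\mu\phi_\mu(h)w_\mu'^2\Big].$$

The first term is nonnegative for the first $\Psi$ and nonpositive for the second, as required.

*Step 2: removing the Hessian.* The three errors are linear in $h'$, $w'_\mu$ and $w_\mu'^2$, respectively. Up to additive constants, these are the quantities coupled to $Z$, $g_\mu$ and $\tilde g_\mu$ in $\mathsf H_s$. Integrating by parts in reverse,

$$E_1=\frac{\sqrt2\,\langle\!\langle\sum_\mu u_\mu^2\langle X_\mu,hZ\rangle\rangle\!\rangle}{\sqrt{1-s}},\qquad E_2=\frac{\langle\!\langle\sum_\mu g_\mu w_\mu\phi_\mu(h)\rangle\!\rangle}{\varrho\sqrt{1-s}},\qquad E_3=-\frac{\langle\!\langle\sum_\mu\tilde g_\mu\phi_\mu(h)\rangle\!\rangle}{2\eta\sqrt n}.$$

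We bound the integrands w.h.p., uniformly in $(h,u)$. Their suprema have $L^2$ norm at most $n^{20}$, so the exceptional events are negligible.

We have $\phi_\mu(h)=\sqrt2\langle X_\mu,h^2\rangle+O(\varrho n^{-5})$, with $\|h^2\|\le\eta\rho\varrho$ and $\|h^2\|_*\le\varrho^2$. Also $\|w\|_\infty\le4\eta q/\sqrt d$. By (12) and (11),

$$\sqrt{1-s}\,|E_2|\lesssim\sqrt n\,q\eta\rho+\sqrt d\,q\rho,\qquad|E_3|\lesssim\sqrt d\,\rho^2/\eta.$$

By (7), both are $\tilde O(\sqrt n\,\eta q^2)$.

In $E_1$ write $u_\mu^2=(u^0_\mu)^2+v_\mu$. Then

$$\|v\|_1\le2q,\qquad\|v\|\le C\eta q^2/\sqrt d,\qquad\|v\|_\infty\le C\eta^2q^2/d.$$

Also write $h=\bar h+k$. Then $\|kZ\|\lesssim\rho\sqrt d$ and $\|kZ\|_*\lesssim\sqrt n$, while $\max_\mu|\langle X_\mu,\bar hZ\rangle|\lesssim\rho\sqrt d$ by (10). So (12) gives

$$\Big|\sum_\mu v_\mu\langle X_\mu,hZ\rangle\Big|\lesssim q\rho\sqrt d+\sqrt n\,\eta q^2\lesssim\sqrt n\,\eta q^2.$$

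*Step 3: the remaining part of $E_1$.* Call it $E_1^0$; it has $(u^0_\mu)^2$ in place of $u_\mu^2$. Apply (15) with $B=Zh$, and then exchange $i$ and $i'$:

$$\langle\!\langle x_\mu^\top Zhx_\mu-\operatorname{Tr}Zh\rangle\!\rangle=\sqrt{2s}\,\big[u'_\mu\,x_\mu^\top h'Zhx_\mu\big]=\sqrt{2s}\,\big[u_\mu\,x_\mu^\top hZh'x_\mu\big].$$

This is again linear in $h'$. Let $Z_2=Z^2-\mathbb EZ^2$. Integration by parts in the second factor of $Z^2$ gives

$$\langle\!\langle u_\mu x_\mu^\top hZ_2x_\mu\rangle\!\rangle=\sqrt{1-s}\,\big[u_\mu x_\mu^\top hZh'x_\mu\big].$$

Hence

$$E_1^0=\frac{\sqrt{2s}}{1-s}\Big\langle\!\!\Big\langle\sum_\mu(u^0_\mu)^2u_\mu\,x_\mu^\top hZ_2x_\mu\Big\rangle\!\!\Big\rangle.$$

Split $u=u^0+w$. Use (11) and (14) for $u^0$, and (13) for $w$:

$$\Big\|\sum_\mu(u^0_\mu)^2u_\mu\,x_\mu x_\mu^\top\Big\|_{\rm op}\lesssim\frac{\sqrt d}n+\frac q{\sqrt n}\lesssim\frac q{\sqrt n}.$$

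Since $\|kZ_2\|_*\lesssim\sqrt{nd}$, the part $k$ of $h$ contributes $\tilde O(q\sqrt d)$ to the integrand.

For the part $\bar h$, the variable $\operatorname{Tr}\bar hZ_2$ is centered and its gradient is $\tilde O(\rho\sqrt d)$. Moreover $\|\bar hZ_2\|\lesssim\rho d$. So $\max_\mu|x_\mu^\top\bar hZ_2x_\mu|\lesssim\rho d$ by (10). As $\sum_\mu(u^0_\mu)^2|u_\mu|\lesssim n^{-1/2}$, this part also contributes $\tilde O(q\sqrt d)$. Finally, $q\sqrt d\le\sqrt n\,\eta^3q^2$ by (7).

Altogether $|E_1|+|E_2|+|E_3|\lesssim\sqrt n\,\eta q^2/(1-s)$. Integrating over $[0,1-n^{-10}]$ costs a logarithm. On the remaining interval, $\mathbb E\sup|\mathsf H_s-\mathsf H_1|\le n^{-3}$. $\square$

### A.5 Removing the spectral condition

Let $N=\lceil200\,d\eta^{-2}\log n\rceil$. Call a unit vector $u$ *flat* if

$$\|u\|_\infty^2\le\eta^2\big(\rho^2+\|u-u^0\|^2\big)/d.$$

**Proposition 5.**

(i) *For a fixed nonempty closed $T\subset\mathcal C$, w.h.p.*

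$$\min_T(\|r\|+V)\ge\min_T(p+V)+\hat a-a-\tilde O(\eta\rho^2).$$

(ii) *Consider at most $n^{3N}$ pairs $(I,T)$, where $I\subset\{1,\dots,n\}$ is fixed and the closed set $T\subset\mathcal C$ depends only on $(x_\mu)_{\mu\in I}$. W.h.p., for every pair with $T\ne\emptyset$ and every flat $u$ vanishing on $I$,*

$$\min_T\langle u,r\rangle\le\min_Tp+\hat a-a+\tilde O(\eta\rho^2).$$

*Proof.* Put $\mathcal E=CN\log n$, with $C$ large. Then $\rho\sqrt{\mathcal E/n}\lesssim\eta^2\rho^2$. Every union bound below has at most $e^{\mathcal E}$ terms.

*Cells.* For $h\in\mathcal C$, let $\Pi_h$ be the spectral projector on the eigenvalues of modulus above $\eta\rho/2$. Its rank is at most $64\eta^{-2}$. The set of pairs $(\Pi_h,\Pi_hh)$ contains an $n^{-6}$-net of size $\exp(Cd\eta^{-2}\log n)$.

Fix $(\Pi,H)$ in this net and a positive multiple $\varrho\le5\rho$ of $n^{-5}$. Write $h^\perp=\Pi^\perp h\Pi^\perp$. The corresponding *cell* consists of the $h\in\mathcal C$ with

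$$\|h-H-h^\perp\|\le n^{-5},\qquad\|h^\perp\|_{\rm op}\le\eta\rho,\qquad\varrho-n^{-5}\le\|h^\perp\|\le\varrho.$$

The cells cover $\mathcal C$. On a cell, for inputs in $\mathcal G$ and unit $u$,

$$\langle u,r(h)\rangle=\frac{\langle u,\sigma\xi-AH\rangle}{\sqrt n}-\frac{\langle u,Ah^\perp\rangle}{\sqrt n}+O(n^{-3}). \tag{16}$$

*The low-rank part acts as noise.* The coordinates of $AH$ are independent and centered. They have variance $\|H\|^2$ and subexponential norm at most $C\rho$. Write $AH=z+z'$, where $z$ is obtained by clipping at $\pm C\rho\log n$.

We have $\mathbb Ee^{c|z'_\mu|/\rho}\le1+1/n$. So w.h.p. $\|z'\|_1\le C\rho\mathcal E$ for all cells, and then $|\langle u,z'\rangle|/\sqrt n\lesssim\eta^2\rho^2$ on every $U_q$. Hoeffding's inequality gives, again for all cells,

$$\big|\|z\|^2/n-\|H\|^2\big|+|\langle\xi,z\rangle|/n\lesssim\eta^2\rho^2.$$

Let $y=(\sigma\xi-z+\varrho g)/\sqrt n$. For a given cell, w.h.p. in $g$, we get $\|y\|^2=\hat\sigma^2+\|h\|^2+\tilde O(\eta^2\rho^2)$ for all $h$ in the cell. Taking square roots costs $\tilde O(\eta\rho^2)$, because either $\sigma\ge1/2$ or $\rho\ge1/2$. By (14), $\sqrt{\hat\sigma^2+\|h\|^2}=t(h)+\hat\sigma-\sigma+\tilde O(\rho/\sqrt n)$. Therefore

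$$\|y\|=t(h)+\hat a-a+\tilde O(\eta\rho^2),\qquad\|y-\hat\sigma u^0\|\le C\rho,\qquad\|y\|_\infty\lesssim n^{-1/2}. \tag{17}$$

Let $q_0=C_0\rho$, with $C_0$ large. If $q_0\le8$, then $\|y\|\ge1/2$ and $y/\|y\|\in U_{q_0/4}$. If $q_0>8$, then $\rho\ge c$, and $y/\|y\|\in U_{q_0/4}$ unless $\|y\|\le\eta$. In both cases

$$\|y\|-C\eta\rho^2\le\sup_{u\in U_{q_0}}\langle u,y\rangle\le\|y\|. \tag{18}$$

The flat vectors are covered by $U_{q_0}$ and the shells $U'_q=\{u\in U_q:\|u-u^0\|\ge q/2\}$, for $q=2q_0,4q_0,\dots$ up to 4. On such a shell $\|u-y/\|y\|\|\ge q/4$, so

$$\sup_{u\in U'_q}\langle u,y\rangle\le\|y\|-q^2/64. \tag{19}$$

*Comparison on one cell.* For (i), take $I=\emptyset$, $U=U_{q_0}$ and $\psi_1=V$. For (ii), take $\psi_1=0$, and let $U$ be the part of $U_{q_0}$, or of a shell, that vanishes on $I$. Let $T'$ be the intersection of $T$ with a cell, and suppose it is nonempty.

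Condition on $(x_\mu)_{\mu\in I}$ and on all $\Pi x_\mu$. This fixes $T'$ and the first term of (16). The second term depends only on $(\Pi^\perp x_\mu)_{\mu\notin I}$, so its law is unchanged. By Lemma 1(d), Lemma 4 applies to the matrices $h^\perp$, with $\bar h=\Pi^\perp h_c\Pi^\perp$. If several $h$ share one $h^\perp$, we keep the least value of $\psi_1$.

The process $\mathsf Q$ decouples. Its $u$-part is given by (17)–(19), and on a shell the gain $q^2/64$ absorbs the error $\tilde O(\eta q^2)$. In its $h$-part we may replace $h^\perp$ by $h$, since $\mathbb E\langle Z,H\rangle=0$. Up to $\tilde O(\eta\rho^2)$, the quantity

$$\mathbb E_Z\min_{T'}(p+\psi_1)+\hat a-a \tag{20}$$

is thus a lower bound for the conditional mean of the inf-sup in (i). It is an upper bound for that of the sup-inf in (ii).

*Concentration.* As a function of the remaining inputs, the second term of (16) has squared gradient $\frac2n\sum_\mu u_\mu^2\|h^\perp x_\mu\|^2$. On the convex set $\mathcal G$ this is $\tilde O(\rho^2/n)$, by (13). So the inf-sup and the sup-inf are $\tilde O(\rho/\sqrt n)$-Lipschitz there.

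Extend them to globally Lipschitz functions. This changes their means by at most $n^{-3}$, since $\mathcal G^c$ has probability $O(n^{-100})$. By Gaussian concentration, each extension is within $\tilde O(\rho\sqrt{\mathcal E/n})$ of its mean, except with probability $e^{-2\mathcal E}$. The same holds for the $4\rho/\sqrt n$-Lipschitz function of $Z$ in (20).

Take a union bound and intersect with the single event $\mathcal G$. For (i), minimize over the cells. For (ii), use a cell containing a minimizer of $p$ on $T$. $\square$

### A.6 A matrix with small loss

Let $\Lambda=C(\log n)^C$ be large enough to dominate the logarithmic factors in the next proof, none of which depends on $\Lambda$. Put

$$\mathsf e=\Lambda\eta\rho^2,\qquad\mathcal C_1=\{h\in\mathcal C:\|h\|\le2\rho,\ V(h)\le3\mathsf e\}.$$

Call the parameters *critical* if $a\le1/2$ and $\theta<\Lambda^2\rho\sqrt{\eta\omega}$.

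**Proposition 6.** *W.h.p. some $h_1\in\mathcal C_1$ satisfies $\|r(h_1)\|\le\hat a+\mathsf e$. If $a\le1/2$ and the parameters are not critical, one can also arrange $\|r(h_1)\|\le a$.*

*Proof.* The set $\mathcal C_1$ is convex and compact, and w.h.p. contains $h_0$. By the minimax theorem,

$$\min_{\mathcal C_1}\|r\|=\max_{\|u\|\le1}\min_{\mathcal C_1}\langle u,r\rangle.$$

It suffices to bound the inner minimum for all unit vectors $u$.

*Step 1: removing large coordinates.* Let $\Theta(u)=\rho^2\|u\|^2+\min_{c\ge0}\|u-cu^0\|^2$. As long as $\|u\|_\infty^2>\eta^2\Theta(u)/d$, set a coordinate $u_\mu$ of largest modulus to zero.

The optimal $c$ is at most $\|u\|$, so $|cu^0_\mu|\le|u_\mu|/4$ by (7) and (14). Each step thus lowers $\Theta$ by at least $u_\mu^2/2$, which multiplies it by at most $1-\eta^2/(2d)$. Stopping after at most $N$ steps, we can write the original vector as

$$u=u_I+bv,\qquad|I|\le N,\quad0\le b\le1.$$

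Here $v$ is a unit vector vanishing on $I$, and either $v$ is flat or $b\le n^{-40}$. In the second case $|b\langle v,r\rangle|\le n^{-30}$ on $\mathcal C$.

Note also that $\|r(h_0)\|_\infty\lesssim n^{-1/2}$, because $h_0$ is independent of the data.

*Step 2: the case $a>1/2$.* Let $T_I=\{h\in\mathcal C_1:\|r_I(h)\|^2\le\eta\rho^2\}$. Since $N/n\lesssim\eta^4\rho^2$, every $T_I$ contains $h_0$. If $v$ is flat, Proposition 5(ii) and (8) give $h\in T_I$ with $\langle v,r(h)\rangle\le\hat a+\tilde O(\eta\rho^2)$. By Cauchy–Schwarz,

$$\langle u,r(h)\rangle\le\big(\eta\rho^2+(\hat a+\tilde O(\eta\rho^2))^2\big)^{1/2}\le\hat a+\mathsf e.$$

If $b\le n^{-40}$, take $h=h_0$.

*Step 3: the case $a\le1/2$, preliminary bounds.* Lemma 1(b) gives $n\le2d^2$. So $|\hat a-a|\lesssim\omega$, and w.h.p. $\|Z\|_{\rm op}\le2\sqrt d$.

Let $k=h_0-h_c=B_0-B^*_>$. By (8), $\langle Z,k\rangle/\sqrt n\ge1/3$, and hence $\|k\|_*\ge1/(6\sqrt\omega)$. Lemma 1(d) now gives $\theta\le C\sqrt\omega$, so $\|M\|_{\rm op}\le C\sqrt\omega$.

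Let $\Sigma$ be $B_0$ with its eigenvalues capped at $\sqrt\omega$. We claim that

$$c/\sqrt\omega\le\operatorname{Tr}\Sigma\le C/\sqrt\omega,\qquad\|\Sigma\|\le C. \tag{21}$$

Weyl's inequality gives $\operatorname{Tr}\Sigma\le\sqrt\omega\operatorname{rk}B^*_>+\|k\|_*\le C/\sqrt\omega$. Then $\|\Sigma\|^2\le\sqrt\omega\operatorname{Tr}\Sigma\le C$.

For the lower bound, let $k_1\le\operatorname{Tr}\Sigma/\sqrt\omega$ be the number of eigenvalues of $B_0$ above $\sqrt\omega$. Since $\|Y\|_{\rm op}\le2\vartheta$, we have $\operatorname{rk}B^*_>\le k_1$. So $k-\Sigma$ has rank at most $2k_1$, and $\|k\|_*\le\operatorname{Tr}\Sigma+C\sqrt{k_1}$. This proves (21).

By (10) and (21), $x_\mu^\top\Sigma x_\mu/\operatorname{Tr}\Sigma\in[0.9,1.1]$ for all $\mu$. Let $j=\lfloor d/\log^2n\rfloor$. By a union bound, w.h.p. every matrix formed from at most $j$ inputs has its singular values in $[\sqrt d/2,2\sqrt d]$.

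*Step 4: the correction.* Fix $I_0\subset I$ with $|I_0|\le j$ and $|I|\le N$, and fix signs $(\varsigma_\mu)_{\mu\in I_0}$. There are at most $n^{3N}$ such triples. Let $P$ be the projector on the span of $(x_\mu)_{\mu\in I_0}$. Define $\Gamma=P\Gamma P$ by $\Gamma x_\mu=\varsigma_\mu x_\mu$ for $\mu\in I_0$. Then $\|\Gamma\|_{\rm op}\le4$. Put

$$\gamma_0=\sqrt\eta\,\rho,\qquad\Sigma'=(\mathbb I+\gamma_0\Gamma)^\top\Sigma\,(\mathbb I+\gamma_0\Gamma).$$

Since $P\preceq\frac4d\sum_{\mu\in I_0}x_\mu x_\mu^\top$,

$$|\operatorname{Tr}\Sigma'-\operatorname{Tr}\Sigma|\le C\gamma_0\operatorname{Tr}(P\Sigma)\le C\gamma_0\operatorname{Tr}\Sigma/\log^2n.$$

Let $\mathsf g=0$ in the critical case and $\mathsf g=2\mathsf e$ otherwise. Define $D=c_1\Sigma'-\Sigma$, with $c_1$ chosen so that $\theta\operatorname{Tr}D=\mathsf g$. By (21), $\operatorname{Tr}D/\operatorname{Tr}\Sigma\le C\gamma_0/\Lambda$. Hence $|c_1-1|\le C\gamma_0/\log^2n$ and $\|D\|\le C\gamma_0$. As $B_0+D=(B_0-\Sigma)+c_1\Sigma'\succeq0$, it follows that $h_0+D\in\mathcal C_1$.

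Because $M\Sigma=0$, the first-order terms in $\langle M,D\rangle$ vanish:

$$\langle M,D\rangle=c_1\gamma_0^2\langle M,\Gamma^\top\Sigma\Gamma\rangle\le C\gamma_0^2.$$

Now use $t\le(1+t^2)/2$, the relation $h_0-Z/\sqrt n=M-\theta\mathbb I$, and (8):

$$p(h_0+D)\le a+\langle M,D\rangle-\mathsf g+\tfrac12\|D\|^2+\tilde O(\eta^3\rho^2)\le a-\mathsf g+\tilde O(\eta\rho^2). \tag{22}$$

For $\mu\in I_0$ we have $x_\mu^\top\Sigma'x_\mu=(1+\gamma_0\varsigma_\mu)^2x_\mu^\top\Sigma x_\mu$. Therefore

$$\varsigma_\mu\langle X_\mu,D\rangle\ge\gamma_0\operatorname{Tr}\Sigma\ge c\eta^{-5/2}.$$

The matrix $D$ is independent of the inputs outside $I_0$. Bernstein's inequality and a union bound give, for all triples,

$$\sum_{\mu\in I\setminus I_0}|\langle X_\mu,D\rangle|\le CN\log n\lesssim j\eta^{-2}.$$

So $h_0+D$ belongs to the following set, which depends only on the inputs in $I$:

$$T=\Big\{h\in\mathcal C_1:\ \sqrt n\,\varsigma_\mu r_\mu(h)\le-2\eta^{-9/4}\text{ for }\mu\in I_0,\quad\sqrt n\sum_{\mu\in I\setminus I_0}|r_\mu(h)|\le j\eta^{-9/4}\Big\}.$$

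*Step 5: conclusion.* Given $u=u_I+bv$, let $I_0$ index the $\min(j,|I|)$ coordinates of $u_I$ of largest modulus, and let $\varsigma$ be their signs. On $I\setminus I_0$ we have $|u_\mu|\le\|u_{I_0}\|_1/j$. Hence $\langle u_I,r\rangle\le-\|u_{I_0}\|_1/\sqrt n$ on $T$.

If $b\le n^{-40}$, this is at most $-1/n$, so $\langle u,r\rangle\le0$ on $T$. If $v$ is flat, Proposition 5(ii) and (22) give

$$\min_T\langle u,r\rangle\le b\big(a-\mathsf g+\tilde O(\eta\rho^2)\big).$$

This is at most $\hat a+\mathsf e$, and at most $a$ when $\mathsf g=2\mathsf e$. $\square$

### A.7 Location of the global minima

By (5), the global minima correspond to the minimizers on $\mathcal K$ of $F=\|r\|^2/(2a)+V$. Note that

$$F+\frac a2=\|r\|+V+\frac{(\|r\|-a)^2}{2a}. \tag{23}$$

Proposition 5(i) and Lemma 2 give

$$\|r\|+V\ge\hat a-\tilde O(\eta\rho^2)\quad\text{on }\mathcal C. \tag{24}$$

We claim that every $h\in\mathcal K$ with $\|h\|\le4\rho$ and $F(h)\le F(h_1)$ satisfies

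$$h\in\mathcal C,\qquad\|r(h)\|+V(h)\le\hat a+\tilde O(\sqrt\eta\,\rho^2),\qquad|V(h)|\lesssim\sqrt\eta\,\rho. \tag{25}$$

In the noncritical case, Proposition 6 and (14) give $F(h_1)+a/2\le\hat a+5\mathsf e$. By (23) this proves the first two assertions. With (24) it also gives $(\|r(h)\|-a)^2\lesssim\eta\rho^2$, and the third assertion follows.

In the critical case, Lemma 1(c) gives $d^2\le Cn$. So $|V(h)|\le5\rho\theta\sqrt d\lesssim\sqrt\eta\,\rho^2$. Put $r_1=\hat a+\mathsf e\ge a$. If $\|r(h)\|\le r_1$, then (25) holds. Otherwise

$$\|r(h)\|-r_1\le\frac{\|r(h)\|^2-r_1^2}{2a}\le3\mathsf e-V(h),$$

and (25) holds again.

Regard $\varphi/\tau$ as a 1-Lipschitz function $\tilde\varphi$ of $h$. Then $|\tilde\varphi(h_0)-\mathbb E\tilde\varphi(h_0)|\lesssim n^{-1/2}$. Let $\nu$ be $\eta^{1/4}\rho$ times a large logarithmic factor. Let $T$ be the deterministic set of $h\in\mathcal C$ such that $|V(h)|\le\nu$ and

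$$\big|\|h\|-\rho\big|\ge\zeta\rho/3\qquad\text{or}\qquad|\tilde\varphi(h)-\mathbb E\tilde\varphi(h_0)|\ge\zeta\rho.$$

Recall that $\eta^{1/4}=K^{-1/24}$. If the constant in $\zeta$ is large, Lemma 2 and (8) show that $p+V>a+\nu^2$ on $T$. By Proposition 5(i), $\|r\|+V\ge\hat a+\nu^2/2$ on $T$. So no point satisfying (25) lies in $T$.

The convex set $\{h\in\mathcal K:F(h)\le F(h_1)\}$ therefore misses the sphere $\|h\|=4\rho$. It contains $h_1$, so it lies inside that sphere. Every minimizer of $F$ thus satisfies (25) and lies outside $T$. Since $\tau\rho=\sqrt{\mathcal R}$, this proves (3).

For the loss, note that $\tilde\lambda\epsilon/\delta=\sqrt2\,\theta/\sqrt\omega$. The extra hypothesis implies that $a\ge\zeta$ or that the parameters are noncritical. In either case Proposition 6 gives $\min F\le a/2+\tilde O(\eta)$. Equations (23) and (24) give the matching lower bound. Using (21) when $a\le1/2$, we have $a/2+\theta\,\mathbb E\operatorname{Tr}B_0\ge c\zeta$. So the relative error of the loss is $\tilde O(\eta/\zeta)$, which is at most $\zeta$. This completes the proof of Theorem 1. $\square$

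## B Derivation of Corollaries 1 and 2

Here $c',C'$ denote positive constants depending on $c$. We use Lemma 1, which does not assume $\zeta\le1$. Put

$$\mathsf s^2=\sigma^2+\|B^*\|^2=(\Delta/2+Q^*)/\tau^2.$$

Expanding $\mathbb E\langle M,B_0\rangle=0$ with (6), and using $\langle B_0,B^*\rangle\ge0$, gives

$$a+\theta\,\mathbb E\operatorname{Tr}B_0=\sigma^2-\langle\mathbb Eh_0,B^*\rangle\le\mathsf s^2. \tag{26}$$

### B.1 Derivation of Corollary 1

We first show that $\mathsf s\ge c'$. Suppose that $\mathsf s$ is small. Since $\|h_0-Y_+\|\le2\|B^*\|$, we have $\mathbb E\|Y_+\|^2=1+O(\mathsf s)$.

On the event $\|Z\|_{\rm op}\le2\sqrt d$,

$$\|Y_+\|^2\le2\sqrt\omega\operatorname{Tr}Y_+\le2\sqrt\omega\operatorname{Tr}B_0.$$

The complementary event contributes $o_d(1)$ to $\mathbb E\|Y_+\|^2$. So (26) gives $\theta\le4\mathsf s^2\sqrt\omega$. It follows that $\|Y_+-Z_+/\sqrt n\|\le\theta\sqrt d\le4\mathsf s^2/\sqrt\alpha$.

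By symmetry, $\mathbb E\|Z_+\|^2/n=(1+1/d)/(4\alpha)$. Hence $4\alpha=1+O(\mathsf s)+o_d(1)$. This contradicts $|4\alpha-1|\ge c$ unless $\mathsf s\ge c'$.

Thus $\tau\le C'$ and $\chi_1\ge c'$. Finally $b_i^2/\omega=\alpha s_i^2/\tau^2$, so Lemma 1(a) gives $K=\rho^2/\omega\ge c'\sum_i\min(\alpha s_i^2,1)$. $\square$

### B.2 Derivation of Corollary 2

By (26), $a\tau^2\le C'$. Therefore $\theta\sqrt d=\tilde\lambda/(4\alpha a\tau)\ge c'/\sqrt a$. Lemma 1(b) gives $a\le1$ and $(1-a)\theta^2d\le C'$. Together these force $a\ge c'$, and then $\tau\le C'$.

Since $\tau\theta\sqrt d\ge c'$, Lemma 1(a) gives

$$\tau^2\ge\mathcal R\ge\frac{c'}d\sum_i\min(s_i,\tau\theta\sqrt d)^2\ge c'.$$

So $\delta$ and $\epsilon$ are bounded above and below, $K\ge c'd$, and $\chi_2\ge c'$. This proves the corollary. $\square$

To pass to the limit of [1], let the spectral law of $S^*$ converge with its second moment. By asymptotic freeness, $J$ converges pointwise to its free-convolution counterpart. All these functions are convex and differentiable, being squared distances to a convex cone composed with affine maps. So their gradients converge locally uniformly, and every limit point of $(\delta,\epsilon)$ solves the system of [1].

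Theorem 1 and (4) then give the limits of the test error, the loss and the spectrum. These limits also hold in expectation. Indeed $\tilde\lambda d\operatorname{Tr}\hat S\le\mathcal L(\hat W)\le\sum_\mu y_\mu^2$, so the event of probability $n^{-10}$ contributes nothing in the limit.
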